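# Uniform convergence of mass lumping preconditioners for discrete fourth order parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two mass lumping preconditioners of Zheng, Chen, Hu, Chen, Nochetto and Xu, applied exactly, for piecewise linear mixed discretizations of fourth order parabolic equations. Suppose that the ratio of the two diffusion coefficients varies by at most a factor $\kappa$. With two lumped mass matrices, the spectrum lies in an explicit union of two discs, and GMRes converges in a diagonally scaled norm uniformly over all simplicial meshes and all time steps. With one lumped mass matrix, the convergence is uniform when $\kappa$ is below an explicit threshold. In two dimensions, for matrix-valued coefficients, the discs, their convergence factor and the threshold are sharp. We also treat an arbitrary degenerate mobility. If the other coefficient is uniformly elliptic and the mesh is shape-regular and moderately graded, the first preconditioner gives uniform convergence in an energy norm.

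## 1 Introduction

Fourth order parabolic equations describe thin films, surface diffusion and phase separation. A semi-implicit time step of a mixed finite element method leads to a two-by-two block system $\mathcal A$ containing a mass matrix and two stiffness matrices $A$ and $B$. In general these matrices cannot be diagonalized simultaneously, and $A$ may degenerate.

Several preconditioners are available for such systems. Bänsch, Morin and Nochetto [3] precondition the Schur complement by operator splitting. Axelsson, Boyanova, Kronbichler, Neytcheva and Wu [1] use an approximate block factorization. Brenner, Diegel and Sung [4] analyze a block diagonal preconditioner for the Cahn–Hilliard equation with constant mobility, by simultaneous diagonalization.

Zheng, Chen, Hu, Chen, Nochetto and Xu [14] introduced the preconditioners $\mathcal B$ and $\tilde{\mathcal B}$, obtained by lumping both mass matrices of $\mathcal A$ or just one. Their main estimate is $\rho(\mathcal B^{-1}\mathcal A)<2$ for $\tau\ge Ch^2$. Here $\tau^2$ is the time step, $h$ is the mesh size, and $C$ depends on lower bounds for both coefficients. They remove the constraint for $\tilde{\mathcal B}$ when $B$ is a multiple of $A$. The prefactors in their GMRes bounds depend on the number of unknowns and on a Jordan basis. Their experiments show uniform convergence without the constraint, also for a degenerate coefficient, and they leave the proof open. We know of no later proof.

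In this work we prove the following results for every $\tau>0$, with prefactors that are uniform as well.

1. Let $c_1A\le B\le c_2A$ and $\kappa=c_2/c_1$. On any simplicial mesh, the spectrum of $\mathcal B^{-1}\mathcal A$ lies in a union of two discs. GMRes converges in a diagonally scaled norm, with an explicit factor depending only on $\kappa$ and the space dimension (Theorem 4.3).
2. For $\tilde{\mathcal B}$, uniform convergence holds when $\kappa<\kappa_d$, where $\kappa_2\approx1154$ (Theorem 4.4).
3. Under conditions on $B$ and the mesh only, the convergence is uniform in an energy norm over all positive semidefinite $A$ (Theorem 4.7).
4. In two dimensions, with matrix-valued coefficients, the region and factor in 1 and the threshold in 2 cannot be improved, even on uniform meshes (Theorem 5.2).

The two discs can nearly surround the origin, so we work with resolvent bounds. For another approach to GMRes when the field of values contains the origin, see Chen and Greif [5]. The step from resolvent bounds to polynomials is the classical Faber construction [8, 12]. Our resolvent bounds for 1 and 2 come from testing with linear combinations of the two unknowns, a device familiar from optimal control systems [11]. Here the combinations are complex and depend on $\kappa$ and on the spectral parameter.

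Section 2 states the problem and Section 3 describes the preconditioners. Section 4 contains the convergence analysis. Section 5 treats the test problems of [14] and proves sharpness.

## 2 Model Problem and Discretization

### 2.1 Model problem

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain and let $\tau>0$. We consider
$$
u-\tau\operatorname{div}(a\nabla v)=f,\qquad \tau\operatorname{div}(b\nabla u)+v=g\quad\text{in }\Omega,\qquad u=v=0\quad\text{on }\partial\Omega .
$$
The coefficients $a$ and $b$ are bounded, measurable, symmetric positive semidefinite matrix fields.

### 2.2 Finite element discretization

Let $\mathcal T$ be a conforming simplicial mesh with interior hat functions $\phi_1,\dots,\phi_{N_h}$. The system matrix, acting on $(v,u)$, is
$$
\mathcal A=\begin{pmatrix}\tau A&M\\ M&-\tau B\end{pmatrix},\qquad
M_{ij}=(\phi_i,\phi_j),\quad A_{ij}=(a\nabla\phi_i,\nabla\phi_j),\quad B_{ij}=(b\nabla\phi_i,\nabla\phi_j).
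$$
Matrix inequalities refer to quadratic forms. We write $(x,y)_H=y^*Hx$, $\|x\|_H^2=(x,x)_H$ and $\operatorname{He}E=(E+E^*)/2$. Matrix norms are the induced ones. Throughout,
$$
m=\frac1{d+2},\qquad q=\frac{1-\sqrt m}{1+\sqrt m}.
$$

## 3 Mass Lumping Preconditioners

Let $\bar M=\operatorname{diag}(\int_\Omega\phi_i)$. The preconditioners of [14] are
$$
\mathcal B=\begin{pmatrix}\tau A&\bar M\\ \bar M&-\tau B\end{pmatrix},\qquad
\tilde{\mathcal B}=\begin{pmatrix}\tau A&M\\ \bar M&-\tau B\end{pmatrix}.
$$
Let $P$ and $Q$ be assembled from the element forms
$$
u^*P_Ku=\frac{|K|}{(d+1)^2}\Big|\sum_i u_i\Big|^2,\qquad
u^*Q_Ku=\frac{|K|}{(d+1)^2}\sum_{i<j}|u_i-u_j|^2, \tag{3.1}
$$
where $i,j$ run over the vertices of $K$. Then $P\ge0$ and, by the boundary condition, $Q>0$. The element matrices are $\bar M_K=\frac{|K|}{d+1}I$ and $M_K=\frac{m|K|}{d+1}(I+\mathbf 1\mathbf 1^T)$. Hence
$$
\bar M=P+Q,\qquad M=P+mQ .
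$$
This restates Wathen's bounds $m\bar M\le M\le\bar M$ [13].

Put $N(\zeta)=P+\zeta Q$ and
$$
\mathcal F(\zeta_1,\zeta_2)=\begin{pmatrix}\tau A&N(\zeta_1)\\ N(\zeta_2)&-\tau B\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}0&Q\\ Q&0\end{pmatrix}.
$$
With $\mathcal B$ we associate the pencil $\mathcal G(\zeta)=\mathcal F(\zeta,\zeta)$, and with $\tilde{\mathcal B}$ the pencil $\mathcal G(\zeta)=\mathcal F(m,\zeta)$. In both cases $\mathcal G(m)=\mathcal A$, and $\mathcal G(1)$ is the preconditioner. Since $\mathcal G$ is affine,
$$
\mathcal A-\lambda\mathcal G(1)=(1-\lambda)\,\mathcal G(Z(\lambda)),\qquad Z(\lambda)=\frac{m-\lambda}{1-\lambda},\qquad\lambda\ne1. \tag{3.2}
$$

## 4 Convergence Analysis of the Preconditioned GMRes Method

Let $R=\mathcal A\,\mathcal G(1)^{-1}$. GMRes in an inner product norm $\|\cdot\|$ produces residuals with
$$
\|r_k\|=\min\{\|p(R)r_0\|:\ \deg p\le k,\ p(0)=1\}.
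$$
For real data it makes no difference whether $p$ is real or complex. In all norms used below, the two block components are orthogonal.

**Lemma 4.1 (From resolvent bounds to GMRes).** *Let $U\subsetneq\mathbb C$ be a simply connected domain containing $m$ and $1$. Let $\psi$ map $U$ conformally onto the unit disc, with $\psi(1)=0$. Suppose that $\mathcal G(\zeta)$ is invertible and*
$$
\|\mathcal Q\,\mathcal G(\zeta)^{-1}\|\le \Gamma\,\ell(\zeta)\qquad(\zeta\in U),
$$
*where $\Gamma\ge1$ and $\ell$ is locally bounded. Then, for $|\psi(m)|<\theta<1$,*
$$
\|r_k\|\le C\,\Gamma\,\theta^k\|r_0\|,\qquad C=C(\theta,d,U,\ell).
$$

*Proof.* Write $\mathcal G(\zeta)=\mathcal G(1)-(1-\zeta)\mathcal E$. The matrix $\mathcal E$ is either $\mathcal Q$, or $\mathcal Q$ with its first block row set to zero. So $\|\mathcal Ex\|\le\|\mathcal Qx\|$. With $V=\mathcal E\,\mathcal G(1)^{-1}$ we have $R=I-(1-m)V$ and
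$$
(I-(1-\zeta)V)^{-1}=I+(1-\zeta)\,\mathcal E\,\mathcal G(\zeta)^{-1}. \tag{4.1}
$$
Let $\varphi=\psi^{-1}$, and define $f_k$ by the expansion at $\xi=0$
$$
\frac1{1-(1-\varphi(\xi))z}=\sum_{k\ge0}f_k(z)\,\xi^k .
$$
Since $\varphi(0)=1$, $f_k$ is a polynomial of degree at most $k$. Put $\xi_0=\psi(m)$ and $r=|\xi_0|/\theta\in(|\xi_0|,1)$. By (4.1) and Cauchy's estimate on $|\xi|=r$, we get $\|f_k(V)\|\le C\Gamma r^{-k}$.

At $z_0=1/(1-m)$ the generating function is $(1-m)/(\varphi(\xi)-m)$. Its only singularity in the disc is a simple pole at $\xi_0$. Hence $f_k(z_0)=C'\xi_0^{-k}+O(r^{-k})$ with $C'\neq0$. For $k\ge k_0(\theta,d,U)$ take
$$
p(\lambda)=f_k\big((1-\lambda)z_0\big)/f_k(z_0).
$$
Then $p(0)=1$ and $\|p(R)\|\le C\Gamma\theta^k$. For $k<k_0$ take $p=1$. ∎

For $c\ge1$ define
$$
\omega_c=2\arctan\frac1c,\qquad \theta_c=\frac{1-m^{\pi/(2\omega_c)}}{1+m^{\pi/(2\omega_c)}},\qquad U_c=\{\zeta\ne0:\ |\arg\zeta|<\omega_c\}.
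$$
For $U_c$ we can take $\psi(\zeta)=(1-\zeta^{\pi/(2\omega_c)})/(1+\zeta^{\pi/(2\omega_c)})$, so that $\psi(m)=\theta_c$. Let
$$
\Sigma_c=\{1\}\cup\{\lambda\neq 1:\ Z(\lambda)\notin U_c\}.
$$
This set consists of $m$, $1$ and the points from which $[m,1]$ is seen under an angle of at least $\omega_c$. By the inscribed angle theorem, it is the union of the two closed discs with
$$
\text{centres}\quad \frac{1+m}2\pm i\,\frac{1-m}4\Big(c-\frac1c\Big),\qquad \text{radius}\quad\frac{1-m}4\Big(c+\frac1c\Big). \tag{4.2}
$$

### 4.1 Analysis for comparable coefficients

In this subsection the mesh is arbitrary, and we assume
$$
c_1A\le B\le c_2A,\qquad 0<c_1\le c_2. \tag{H1}
$$
This holds if $c_1a\le b\le c_2a$ pointwise. Put
$$
\kappa=\frac{c_2}{c_1},\qquad t=\tfrac14\log\kappa,\qquad \alpha=\sqrt{c_1c_2},\qquad
\|(f,g)\|_0^2=\alpha^{1/2}\|f\|_{\bar M^{-1}}^2+\alpha^{-1/2}\|g\|_{\bar M^{-1}}^2 .
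$$
The norm $\|\cdot\|_0$ is a diagonal scaling of the Euclidean norm. On quasi-uniform meshes the bounds below therefore also hold for Euclidean GMRes, with $C$ depending in addition on $\alpha$ and the mesh regularity.

Define the $2\times2$ matrices
$$
E_\pm=\begin{pmatrix}e^{\mp t}&0\\0&-e^{\pm t}\end{pmatrix},\qquad
E_P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
E_Q=\begin{pmatrix}0&\zeta_1\\ \zeta_2&0\end{pmatrix}.
$$

**Lemma 4.2 (Reduction to $2\times2$ matrices).** *Assume (H1). Suppose that $J\in\mathbb C^{2\times2}$ and $\delta>0$ satisfy*
$$
\operatorname{He}(JE_\pm)\ge0,\qquad \operatorname{He}(JE_P)\ge\delta I,\qquad \operatorname{He}(JE_Q)\ge\delta I .
$$
*Then $\mathcal F=\mathcal F(\zeta_1,\zeta_2)$ is invertible and $\|\mathcal Q\mathcal F^{-1}\|_0\le\|J\|_2/\delta$.*

*Proof.* Multiplying $\mathcal F$ on both sides by $\operatorname{diag}(\alpha^{1/4}I,\alpha^{-1/4}I)$ leaves the off-diagonal blocks unchanged and reduces the claim to $\alpha=1$. Then $e^{-2t}A\le B\le e^{2t}A$, and
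$$
A=e^{-t}X+e^tY,\qquad B=e^tX+e^{-t}Y,\qquad X,Y\ge0. \tag{4.3}
$$
Indeed, take $X=(e^tB-e^{-t}A)/(2\sinh2t)$ and $Y=(e^tA-e^{-t}B)/(2\sinh 2t)$, or $X=Y=A/2$ if $t=0$. Thus
$$
\mathcal F=\tau E_+\otimes X+\tau E_-\otimes Y+E_P\otimes P+E_Q\otimes Q .
$$
It follows that $\operatorname{He}((J\otimes I)\mathcal F)\ge\delta\, I\otimes\bar M$, and so $\delta\|x\|_{I\otimes\bar M}\le\|J\|_2\|\mathcal Fx\|_0$. Finally, $0\le Q\le\bar M$ gives $\|\mathcal Qx\|_0\le\|x\|_{I\otimes\bar M}$. ∎

**Theorem 4.3 (Spectrum and convergence rate for $\mathcal B$).** *Assume (H1), and let $c=\frac12(\kappa^{1/4}+\kappa^{-1/4})$. For every mesh and every $\tau>0$, the matrix $\mathcal B$ is invertible and*
$$
\sigma(\mathcal B^{-1}\mathcal A)\subset\Sigma_c .
$$
*For every $\theta\in(\theta_c,1)$, GMRes for $\mathcal A\mathcal B^{-1}$ in the norm $\|\cdot\|_0$ satisfies*
$$
\|r_k\|_0\le C\theta^k\|r_0\|_0,\qquad C=C(\theta,\kappa,d).
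$$

*Proof.* Note that $c=\cosh t$. Let $\zeta_1=\zeta_2=\zeta=|\zeta|e^{2i\eta}\in U_c$, with $|\eta|<\arctan(1/c)$. Then $\cos\eta>c|\sin\eta|$. Take
$$
J=e^{-i\eta}\begin{pmatrix}c&1\\1&-c\end{pmatrix}.
$$
The matrix $\operatorname{He}(JE_\pm)$ has diagonal entries $ce^{\mp t}\cos\eta$ and $ce^{\pm t}\cos\eta$. Its off-diagonal entries have modulus $|\sinh(t+i\eta)|$. Its determinant is therefore
$$
c^2\cos^2\eta-\sinh^2t-\sin^2\eta=\cos^2\eta-c^2\sin^2\eta>0,
$$
so it is positive definite.

The matrices $JE_P$ and $JE_Q$ are normal, with eigenvalues $e^{-i\eta}(1\pm ic)$ and $|\zeta|e^{i\eta}(1\pm ic)$. Hence Lemma 4.2 applies and gives
$$
\|\mathcal Q\mathcal F(\zeta,\zeta)^{-1}\|_0\le\frac{\sqrt{1+c^2}}{\min\{1,|\zeta|\}\,(\cos\eta-c|\sin\eta|)} .
$$
Now use (3.2) and Lemma 4.1. ∎

For $d=2$, formula (4.2) shows that the estimate $\rho(\mathcal B^{-1}\mathcal A)<2$ of [14] holds for all $\tau$ and $h$ whenever $\kappa\le8000$. The convergence statement holds for every $\kappa$.

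For the second preconditioner, let
$$
\kappa_d=\Big(\frac{1+m^{1/4}}{1-m^{1/4}}\Big)^4,\qquad
\tilde U=\Big\{me^{4(s+i\eta)}:\ s\in\mathbb R,\ |\eta|<\tfrac\pi4,\ \ \sinh t\,|\sinh(s+i\eta)|<\cos\eta\cos2\eta\Big\}.
$$
In particular, $\kappa_2=577+408\sqrt2$.

**Theorem 4.4 (Spectrum and convergence rate for $\tilde{\mathcal B}$).** *Assume (H1) with $\kappa<\kappa_d$. For every mesh and every $\tau>0$, the matrix $\tilde{\mathcal B}$ is invertible, and every eigenvalue $\lambda\ne1$ of $\tilde{\mathcal B}^{-1}\mathcal A$ satisfies $Z(\lambda)\notin\tilde U$. GMRes for $\mathcal A\tilde{\mathcal B}^{-1}$ in the norm $\|\cdot\|_0$ satisfies*
$$
\|r_k\|_0\le C\theta^k\|r_0\|_0,
$$
*where $C$ and $\theta<1$ depend only on $\kappa$ and $d$.*

*Proof.* Let $\zeta_1=m$ and $\zeta_2=me^{4(s+i\eta)}\in\tilde U$. Put
$$
D=\operatorname{diag}(e^{s/2},e^{-s/2}),\qquad \varrho=\frac{\sinh t}{\cos\eta},\qquad
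J_0=\begin{pmatrix}\varrho e^{-i\eta}&e^{-2i\eta}\\ e^{2i\eta}&-\varrho e^{-i\eta}\end{pmatrix},\qquad J=DJ_0D .
$$
For any $E$, the matrix $\operatorname{He}(JE)$ is congruent to $\operatorname{He}(J_0DED^{-1})$. For $E=E_\pm$, the latter has diagonal entries $e^{\mp t}\sinh t$ and $e^{\pm t}\sinh t$, and off-diagonal entries of modulus $\sinh t$. So it is positive semidefinite. Next,
$$
J_0DE_PD^{-1}=\begin{pmatrix}e^{-s-2i\eta}&\varrho e^{s-i\eta}\\-\varrho e^{-s-i\eta}&e^{s+2i\eta}\end{pmatrix},\qquad
\frac{J_0DE_QD^{-1}}{me^{2s}}=\begin{pmatrix}e^{s+2i\eta}&\varrho e^{-s-i\eta}\\-\varrho e^{s+3i\eta}&e^{-s+2i\eta}\end{pmatrix}.
$$
Both Hermitian parts have positive diagonal and determinant $\cos^22\eta-\varrho^2|\sinh(s+i\eta)|^2>0$. Lemma 4.2 therefore applies on $\tilde U$, with a bound that is continuous in $\zeta_2$ and otherwise depends only on $\kappa$ and $d$.

Since $|\sinh(s+i\eta)|^2=\sinh^2s+\sin^2\eta$, the admissible pairs $(s,\eta)$ form an open set that is star-shaped about $0$. So $\tilde U$ is simply connected and contains $m$. It contains $1$ exactly when
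$$
\sinh t\,\sinh s_0<1,\qquad s_0=\tfrac14\log(d+2). \tag{4.4}
$$
This is equivalent to $e^t<\coth(s_0/2)$, that is, to $\kappa<\kappa_d$. Apply (3.2) and Lemma 4.1. ∎

For $\kappa=1$ we have $\tilde U=\mathbb C\setminus(-\infty,0]$. We recover the inclusion of the spectrum in $[m,1]$ from [14], and Lemma 4.1 gives every factor $\theta>q$ with a uniform prefactor.

The proofs of Theorems 4.3 and 4.4 use only (H1), $A,P,Q\ge0$ and $P+Q>0$. They therefore also cover Neumann and mixed boundary conditions.

### 4.2 Analysis for degenerate mobility

We now drop (H1) and let $A\ge0$ be arbitrary. We use one of two conditions on $B$. The first is
$$
c_3Q\le B\le\chi c_3Q\qquad\text{for some }c_3>0. \tag{H2}
$$
By (3.1), it holds with $\chi$ independent of $h$ if $b$ is uniformly elliptic and the mesh is quasi-uniform.

The second condition allows grading. It requires a number $\gamma\in(1,1/q)$ and vertex weights $\beta_z>0$ such that the element matrices satisfy
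$$
\beta_z\le\gamma\beta_{z'},\qquad \beta_z^2Q_K\le B_K\le\chi\beta_z^2Q_K\qquad\text{for all vertices }z,z'\text{ of each }K. \tag{H3}
$$

For example, consider meshes obtained by Maubach–Traxler bisection of a colored initial mesh. By [7, Theorem 1.2], they carry a function $h_{\mathcal T}(K)$ that is uniformly equivalent to $\operatorname{diam}K$ and changes by at most a factor $2$ between touching simplices. Take $\beta_z$ proportional to $\max_{K\ni z}h_{\mathcal T}(K)^{-1}$. For uniformly elliptic $b$ and $2\le d\le6$, this gives (H3) with $\gamma=2$ and a uniform $\chi$.

Define
$$
T=\bar M^{-1}Q,\qquad G(\zeta)=\bar M^{-1}N(\zeta)=I-(1-\zeta)T,\qquad
\|(f,g)\|_*^2=\|\bar M^{-1}f\|_{\tau B}^2+\|g\|_{(\tau B)^{-1}}^2 .
$$
The matrix $T$ is self-adjoint in both the $\bar M$ and the $Q$ inner product, with spectrum in $[0,1]$. Let $\nu$ be such that $\tau A\le\nu\bar M$ and $\tau B\le\nu\bar M$. In this subsection $\|\cdot\|_0$ is taken with $\alpha=1$.

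**Lemma 4.5 (Stability for arbitrary $A$).** *Let $B>0$ and $\zeta_1,\zeta_2\notin(-\infty,0]$, and put $S=G(\bar\zeta_2)^{-1}G(\zeta_1)$. Suppose that $\|T\|_B\le L$ and $\|G(\bar\zeta_2)^{-1}\|_B\le L$. Suppose also that, for some $|\eta|\le\pi/2$ and $\delta>0$,*
$$
\operatorname{Re}\,(e^{-i\eta}Sw,w)_B\ge\delta\|w\|_B^2\qquad\text{for all }w. \tag{4.5}
$$
*Then $\mathcal F=\mathcal F(\zeta_1,\zeta_2)$ is invertible, and*
$$
\|\mathcal Q\mathcal F^{-1}\|_*\le C,\qquad \|\mathcal Q\mathcal F^{-1}\|_0\le C(1+\nu)^3 .
$$
*The constant depends only on $L$, $\delta$ and, locally boundedly, on $\zeta_1,\zeta_2$.*

*Proof.* Absorb $\tau$ into $A$ and $B$, and write $N_j=N(\zeta_j)$. Let $\mathcal F(v,u)=(f,g)$ and put $w=B^{-1}N_2v$. Then
$$
u=w-B^{-1}g,\qquad Av+N_1w=f+N_1B^{-1}g .
$$
Multiplying the second equation by $v^*=w^*B\,G(\bar\zeta_2)^{-1}\bar M^{-1}$ gives
$$
v^*Av+(Sw,w)_B=\big(G(\bar\zeta_2)^{-1}\bar M^{-1}f+SB^{-1}g,\ w\big)_B .
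$$
Multiply by $e^{-i\eta}$ and take real parts. The term containing $A$ is nonnegative, so
$$
\|w\|_B+\|u\|_B\le C\|(f,g)\|_* . \tag{4.6}
$$
In particular, $\mathcal F$ is injective. Moreover, $\|\bar M^{-1}Qu\|_B\le L\|u\|_B$. The $B^{-1}$ norm of a matrix equals the $B$ norm of its conjugate transpose, so
$$
\|Qv\|_{B^{-1}}=\|QN_2^{-1}Bw\|_{B^{-1}}\le\|G(\bar\zeta_2)^{-1}T\|_B\,\|w\|_B\le L^2\|w\|_B .
$$
This proves the first bound.

For the second, the spectral theorem gives $\|N_j^{-1}y\|_{\bar M}\le C\|y\|_{\bar M^{-1}}$. Put $v'=v-N_2^{-1}g$ and $f'=f-AN_2^{-1}g$. Then $\mathcal F(v',u)=(f',0)$ and $\|f'\|_{\bar M^{-1}}\le C(1+\nu)\|(f,g)\|_0$. Using (4.6), $N_2v'=Bu$ and $N_1u=f'-Av'$ in turn, we obtain
$$
\|u\|_B\le C\nu^{1/2}\|f'\|_{\bar M^{-1}},\qquad \|v'\|_{\bar M}\le C\nu\|f'\|_{\bar M^{-1}},\qquad \|u\|_{\bar M}\le C(1+\nu^2)\|f'\|_{\bar M^{-1}} .
$$
Since $Q\le\bar M$, the second bound follows. ∎

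The next lemma adapts the Chebyshev decay argument of Demko, Moss and Smith [6] and of Bank and Yserentant [2].

**Lemma 4.6 (Graded meshes).** *Under (H3), there is $L=L(\chi,\gamma,d)$ such that $\|T\|_B\le L$ and $\|G(\zeta)^{-1}\|_B\le L$ for $m\le\zeta\le1$.*

*Proof.* Let $W=\operatorname{diag}(\beta_z)$ and $\|u\|_\beta=\|Wu\|_{\bar M}$. From (H3) and $Q_K\le\bar M_K$ we get $\|u\|_B\le\sqrt\chi\,\|u\|_\beta$ and
$$
|(WTu,y)_{\bar M}|=|(Wy)^*Qu|\le\sum_K\max_{z\in K}\beta_z\,\|u\|_{Q_K}\|y\|_{\bar M_K}\le\|u\|_B\|y\|_{\bar M}.
$$
Hence $\|Tu\|_\beta\le\|u\|_B$ and $\|T\|_B\le\sqrt\chi$. Write $G=G(\zeta)$. Since $G^{-1}=I+(1-\zeta)G^{-1}T$, it remains to bound $\|G^{-1}\|_\beta$.

The spectrum of $G$ lies in $[m,1]$. The Chebyshev expansion of $1/x$ on this interval gives
$$
G^{-1}=m^{-1/2}\Big(I+2\sum_{j\ge1}q^jC_j\Big),
$$
where $C_j$ is the $j$th Chebyshev polynomial of $((1+m)I-2G)/(1-m)$. We have $\|C_j\|_{\bar M}\le1$, and $C_j$ couples only vertices at most $j$ edges apart.

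Group the vertices into the layers $\{z:\gamma^l\le\beta_z<\gamma^{l+1}\}$. With respect to these layers, $C_j$ is a sum of $2j+1$ block diagonals. Each has offset at most $j$ and $\bar M$ norm at most $1$. Thus $\|C_j\|_\beta\le(2j+1)\gamma^{j+1}$, and the series converges because $\gamma q<1$. ∎

**Theorem 4.7 (Convergence rate for degenerate mobility).** *Let $A\ge0$ and $\tau>0$ be arbitrary. Consider any of the following cases.*

1. *(H2) holds and the preconditioner is $\mathcal B$.*
2. *(H2) holds with $\chi<q^{-2}$ and the preconditioner is $\tilde{\mathcal B}$.*
3. *(H3) holds and the preconditioner is $\mathcal B$.*

*Then the preconditioner is invertible, and GMRes in the respective norm satisfies*
$$
\|r_k\|_*\le C\theta^k\|r_0\|_*,\qquad \|r_k\|_0\le C(1+\nu)^3\theta^k\|r_0\|_0 .
$$
*Here $C$ and $\theta<1$ depend only on $\chi$, $d$ and, in case 3, $\gamma$. In case 1, moreover, $\sigma(\mathcal B^{-1}\mathcal A)\subset\Sigma_{\sqrt\chi}$, and every $\theta\in(\theta_{\sqrt\chi},1)$ is admissible with $C=C(\theta,\chi,d)$.*

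*Proof.* We verify the hypotheses of Lemma 4.5 on a domain $U$, and then apply Lemma 4.1 and (3.2). Under (H2), the spectral theorem in the $Q$ inner product gives
$$
\|T\|_B\le\sqrt\chi,\qquad \|G(\bar\zeta)^{-1}\|_B\le\sqrt\chi\,\max_{0\le x\le1}|1-x+x\zeta|^{-1}.
$$

For (4.5) we use operator angles, as in Gustafson [9]. The angle defined by $\cos\angle(x,y)=\operatorname{Re}(x,y)_Q/(\|x\|_Q\|y\|_Q)$ satisfies the triangle inequality. Let $H$ be positive and self-adjoint in this inner product, with condition number at most $\chi$. Kantorovich's inequality states that
$$
\angle(w,Hw)\le\arccos\frac{2\sqrt\chi}{1+\chi}=\frac\pi2-\omega_{\sqrt\chi}.
$$
Take $H=Q^{-1}B$. If $\angle(y,w)\le\vartheta<\omega_{\sqrt\chi}$, we obtain
$$
\operatorname{Re}(y,w)_B=\operatorname{Re}(y,Hw)_Q\ge\sin(\omega_{\sqrt\chi}-\vartheta)\|y\|_Q\|Hw\|_Q\ge\sin(\omega_{\sqrt\chi}-\vartheta)\frac{\|y\|_Q}{\|w\|_Q}\|w\|_B^2. \tag{4.7}
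$$

*Case 1.* Let $\zeta\in U=U_{\sqrt\chi}$ and $\eta=\arg\zeta$. The matrix $S=G(\bar\zeta)^{-1}G(\zeta)$ is $Q$-unitary, and its eigenvalues have arguments between $0$ and $2\eta$. So $y=e^{-i\eta}Sw$ satisfies $\angle(y,w)\le|\eta|$ and $\|y\|_Q=\|w\|_Q$. Now (4.7) gives (4.5).

*Case 2.* Let $\zeta\in[m,1]$. The matrix $S=G(\zeta)^{-1}G(m)$ is $Q$-self-adjoint with spectrum in $[m,1]$. Hence $\|Sw\|_Q\ge m\|w\|_Q$, and Kantorovich's inequality gives
$$
\angle(Sw,w)\le\frac\pi2-2\arctan\sqrt m=2\arctan q<\omega_{\sqrt\chi}.
$$
So (4.7) gives (4.5) with $\eta=0$.

*Case 3.* For $\zeta\in[m,1]$ we have $S=I$, and Lemma 4.6 supplies $L$.

In cases 2 and 3, the hypotheses thus hold on $[m,1]$ with fixed $L$ and $\delta$. Since $G(\zeta')-G(\zeta)=(\zeta'-\zeta)T$, a Neumann series shows that they hold with $2L$ and $\delta/2$ on $U=\{\zeta:\operatorname{dist}(\zeta,[m,1])<\epsilon\}$. Here $\epsilon\in(0,m)$ depends only on $L$, $\delta$ and $d$. ∎

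On quasi-uniform meshes one can take $\nu=C\tau h^{-2}$, with $C$ depending on upper bounds for $a$ and $b$. Using the Euclidean norm in place of $\|\cdot\|_*$ then adds $O(\log(2+\tau h^{-2}))$ to the iteration bound.

## 5 Examples

### 5.1 The two test problems

The first test problem of [14] has $d=2$, $a=1$ and $b\in\{0.6,1.2\}$. Thus $\kappa=2$, and Theorems 4.3 and 4.4 apply on every mesh. For $\mathcal B$ we get $\theta_c<0.605$.

The second has the degenerate mobility $a=0.1|x_1|+|x_2|$ and $7\le b\le13$. On a mesh of right isosceles triangles with legs $h$, (3.1) gives
$$
\tfrac19h^2\|\nabla u\|_{L^2}^2\le u^*Qu\le\tfrac13h^2\|\nabla u\|_{L^2}^2 .
$$
So (H2) holds with $\chi=39/7<9=q^{-2}$, and Theorem 4.7 covers both preconditioners for all $h$ and $\tau$. For $\mathcal B$ we get $\theta_{\sqrt\chi}<0.88$.

### 5.2 Sharpness

Let $d=2$ and $\Omega=(0,1)^2$. We use uniform grids in which each square is cut by its diagonal of slope $-1$. Then $\bar M=h^2I$. Let $\mathcal C_\kappa$ be the class of problems on these meshes with $\tau>0$ and piecewise constant, positive definite, matrix-valued coefficients satisfying
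$$
\kappa^{-1/2}a\le b\le\kappa^{1/2}a .
$$
On this class $\|\cdot\|_0$ is a multiple of the Euclidean norm.

A *model* is a quadruple $(A_0,B_0,P_0,Q_0)$ of Hermitian positive semidefinite $n\times n$ matrices with $P_0+Q_0>0$ and $\kappa^{-1/2}A_0\le B_0\le\kappa^{1/2}A_0$. We set $\bar M_0=P_0+Q_0$ and $M_0=P_0+mQ_0$, and form the block matrices as before. The proof of Theorem 4.3 applies to models.

We first show that every real model is nearly a compression of a finite element problem. The construction is in the spirit of the planar network synthesis of Milton and Seppecher [10]. We write $A[a]$ for the stiffness matrix of a coefficient $a$.

**Lemma 5.1 (Realization of models).** *Given a real model and $\epsilon>0$, there are a uniform mesh, an injective $\Psi\in\mathbb R^{N_h\times n}$, and piecewise constant positive semidefinite fields $a_0,b_0,a_\infty$ such that $\kappa^{-1/2}a_0\le b_0\le\kappa^{1/2}a_0$ and*
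$$
\Psi^TA[a_0]\Psi=A_0,\qquad \Psi^TA[b_0]\Psi=B_0,\qquad \ker A[a_\infty]=\operatorname{range}\Psi,
$$
$$
\|\Psi^TP\Psi-P_0\|_2+\|\Psi^TQ\Psi-Q_0\|_2\le\epsilon .
$$

*Proof.* We assign labels $y(i,j)\in\mathbb R^n$ to the nodes of $\mathbb Z^2$, with finitely many of them nonzero. Row $0$ is $(\dots,0,e_1,\dots,e_n,0,\dots)$. Rows $1,\dots,j_*$ are generated by
$$
y(i,j+1)=(1-\eta_{ij})\,y(i,j)+\eta_{ij}\,y(i+1,j),\qquad\eta_{ij}\in\mathbb R. \tag{5.1}
$$
All other rows are zero. The three nodes in (5.1) form a mesh triangle.

*Step 1: any finite word can be generated, up to translation.* Take $\eta_{ij}=1$ for $i<i_0$ and $\eta_{ij}=0$ for $i>i_0$. This inserts between two neighbours any affine combination of them, selected by $\eta_{i_0j}$. Taking $\eta_{ij}=0$ for $i<i_0$ and $\eta_{ij}=1$ for $i\ge i_0$ deletes an entry.

With $z=(x+y)/2$, these operations give
$$
(x,y)\to(x,z,y)\to(x,y,z,x,y)\to(y,x).
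$$
So entries can also be permuted. Since $0,e_1,\dots,e_n$ affinely span $\mathbb R^n$, the claim follows.

*Step 2: the mass matrices.* Define $X,Y$ from $A_0,B_0$ by (4.3). Write each of $X,Y,P_0,Q_0$ as a sum of terms $yy^T$ with $y\ne0$. Generate a row consisting of:

- a pair $(0,y)$ for each term of $X$ or $Y$;
- a constant block of $3L$ copies of $y$ for each term of $P_0$;
- for each term of $Q_0$, an oscillating block of $L$ copies of $(0,\hat y,-\hat y)$, where $\hat y=\sqrt{3/2}\,y$, followed by one entry $2\hat y$.

Append $H$ further rows. In each, shift every oscillating block cyclically one place to the right and keep all other entries. This is allowed by (5.1), because each entry of such a block and its right neighbour are distinct multiples of $\hat y$.

Take $h$ small and translate the pattern so that all nonzero labels lie at interior nodes. Let the rows of $\Psi$ be $y(i,j)^T/\sqrt{6LH|K|}$, where $|K|=h^2/2$.

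Each block now covers $2(3L-1)H$ triangles. By (3.1), a triangle in a constant block contributes $yy^T/(6LH)$ to $\Psi^TP\Psi$ and nothing to $\Psi^TQ\Psi$. A triangle in an oscillating block has the labels $0,\hat y,-\hat y$, so its two contributions are reversed. All remaining triangles together contribute $O(1/L)+O_L(1/H)$. Choosing first $L$ and then $H$ large gives the last assertion.

*Step 3: the coefficients.* A combination of the three nodal values of a triangle $K$, with coefficients summing to zero, is a linear functional of $\nabla u|_K$. Its square is therefore the stiffness form of a rank-one field supported on $K$.

Apply this to the differences along the edges labelled $(0,y)$, and rescale. We obtain fields $a_X,a_Y\ge0$ with $\Psi^TA[a_X]\Psi=X$ and $\Psi^TA[a_Y]\Psi=Y$. Set $a_0=e^{-t}a_X+e^ta_Y$ and $b_0=e^ta_X+e^{-t}a_Y$.

Let $a_\infty$ be the sum of the rank-one fields belonging to two kinds of constraints on $u$:

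- the relations (5.1) for $0\le j<j_*$, on the triangles in $\bar\Omega$;
- equality of the two values on each horizontal edge whose labels both vanish.

Every vector in the range of $\Psi$ satisfies these constraints. Conversely, the second kind and the boundary condition force $u=0$ outside rows $0,\dots,j_*$, and at all but $n$ nodes of row $0$. The first kind then determines $u$ from these $n$ values. Hence $\ker A[a_\infty]=\operatorname{range}\Psi$. ∎

**Theorem 5.2 (Sharpness in two dimensions).** *Let $\kappa\ge1$ and $c=\frac12(\kappa^{1/4}+\kappa^{-1/4})$.*

1. *The closure of the union of $\sigma(\mathcal B^{-1}\mathcal A)$ over $\mathcal C_\kappa$ equals $\Sigma_c$.*
2. *For every $k$, Euclidean GMRes for $\mathcal A\mathcal B^{-1}$ satisfies $\sup\|r_k\|_2/\|r_0\|_2\ge\theta_c^k$, where the supremum is over $\mathcal C_\kappa$ and real $r_0\ne0$.*
3. *If $\kappa>\kappa_2$, then $\tilde{\mathcal B}$ is singular for some problem in $\mathcal C_\kappa$.*

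*Proof.* We construct models and then transfer their properties to $\mathcal C_\kappa$. In Steps 1 and 2 we take $\tau=1$.

*Step 1: eigenvalues of models are dense in $\Sigma_c$.* By (3.2) and complex conjugation, it suffices to make $\mathcal F(\zeta,\zeta)$ singular when $\omega_c\le\arg\zeta<\pi$ and $\arg\zeta\ne\pi/2$.

If $\arg\zeta>\pi/2$, take $n=1$, $Q_0=1$, $P_0=-\operatorname{Re}\zeta$ and $A_0=B_0=\operatorname{Im}\zeta$.

Otherwise $\arg\zeta=\omega_{c'}$, where $c'=\cosh t'$ and $0<t'\le t$. Put $g=c'-1/c'$, $z=g+i$, $x=\cosh2t'$, and
$$
A_0=\begin{pmatrix}1&-\bar z\\-z&x\end{pmatrix},\qquad
B_0=\begin{pmatrix}x&z\\\bar z&1\end{pmatrix},\qquad
N_0=\begin{pmatrix}z&-1\\1&z\end{pmatrix}.
$$
Then
$$
\det A_0=\det B_0=c'^2-c'^{-2}>0,\qquad \operatorname{tr}(A_0^{-1}B_0)=\frac{x^2+2g^2-1}{c'^2-c'^{-2}}=2x .
$$
So $A_0,B_0>0$, and $A_0^{-1}B_0$ has eigenvalues $e^{\pm2t'}$.

The matrix $N_0$ is normal with eigenvalues $g$ and $g+2i$, and $\arg(g+2i)=\omega_{c'}$. Hence $N_0=P_0+\zeta Q_0$, where $P_0$ and $Q_0$ are positive multiples of its spectral projections. Finally, $A_0e_1+N_0e_2=0$ and $N_0e_1=B_0e_2$, so $\mathcal F(\zeta,\zeta)$ is singular.

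*Step 2: slow convergence for models.* Let $\varphi$ be the inverse of the conformal map $\psi$ of $U_c$, and put $\lambda(\xi)=Z(\varphi(\xi))$. This function has a simple pole at $0$, no other pole, and a zero at $\theta_c$. It extends continuously to the unit circle. Since $Z$ is an involution, it maps the circle onto $\partial\Sigma_c$.

If $\deg p\le k$ and $p(0)=1$, then $\xi^kp(\lambda(\xi))$ is holomorphic in the disc. Poisson's formula at $\xi=\theta_c$ and the Cauchy–Schwarz inequality give
$$
\theta_c^{2k}\le\int|p|^2\,d\mu,
$$
where the probability measure $\mu$ is the image of the Poisson measure under $\lambda$.

By Step 1, $\mu$ is a weak limit of finitely supported probability measures $\sum_j\mu_j\delta_{\lambda_j}$, where each $\lambda_j$ is an eigenvalue of a model. Take the direct sum of these models and the vector $s=\bigoplus_j\sqrt{\mu_j}\,s_j$, where $s_j$ is a unit eigenvector of the $j$th preconditioned matrix. Then
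$$
\|s\|_0=1,\qquad \|p(R)s\|_0^2=\sum_j\mu_j|p(\lambda_j)|^2 .
$$
The Gram matrix of $s,Rs,\dots,R^ks$ thus converges to that of $1,\lambda,\dots,\lambda^k$ in $L^2(\mu)$, which is positive definite. So for each $\epsilon>0$, some model has independent Krylov vectors and a $k$th residual norm greater than $\theta_c^k-\epsilon$.

Regarding $\mathbb C^n$ as $\mathbb R^{2n}$ turns a model into a real model. This keeps its eigenvalues, adds their conjugates, and preserves $\|p(R)s\|_0$ for real $p$. Steps 1 and 2 therefore hold with real models.

*Step 3: a sign change of $\det\tilde{\mathcal B}$.* With $s_0$ from (4.4), take
$$
A_0=B_0^{-1}=\begin{pmatrix}\cosh t&\sinh t\\\sinh t&\cosh t\end{pmatrix},\qquad
P_0=\operatorname{diag}(e^{-s_0},0),\qquad Q_0=\operatorname{diag}(0,e^{s_0}).
$$
Then $M_0=\sqrt m\,\bar M_0^{-1}$. Put $x=\tau^2/\sqrt m$. Up to a nonzero constant, $\det\tilde{\mathcal B}$ equals
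$$
\det\big(I+x\bar M_0A_0\bar M_0^{-1}A_0^{-1}\big)=(1+x)^2-4x\sinh^2t\,\sinh^2s_0 .
$$
This is positive for small $x>0$. If $\kappa>\kappa_2$, it is negative at $x=1$.

*Step 4: transfer to finite elements.* Apply Lemma 5.1, and mark the matrices of the model $(A_0,B_0,\Psi^TP\Psi,\Psi^TQ\Psi)$ by the index $\Psi$. This model is arbitrarily close to the given one. By continuity, it inherits the sign change, and it inherits the eigenvalues and the residual bound up to arbitrarily small errors.

For $\Lambda>0$, the coefficients
$$
a=a_0+\Lambda a_\infty+\Lambda^{-1}I,\qquad b=b_0+\Lambda a_\infty+\Lambda^{-1}I
$$
define a problem in $\mathcal C_\kappa$. Complete the columns of $\Psi$ to a basis, and let $\Psi$ act on both block components. In this basis, as $\Lambda\to\infty$,
$$
\mathcal B=\begin{pmatrix}\mathcal B_\Psi+O(\Lambda^{-1})&O(1)\\O(1)&\tau\Lambda\,\mathcal D+O(1)\end{pmatrix},
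$$
where $\mathcal D$ is invertible and independent of $\tau$ and $\Lambda$. The same formula holds for $\tilde{\mathcal B}$, with $\tilde{\mathcal B}_\Psi$ in the corner. Hence the sign change of $\det\tilde{\mathcal B}_\Psi$ between two positive values of $\tau$ persists for large $\Lambda$. The intermediate value theorem gives assertion 3.

Block inversion gives $\mathcal B^{-1}\to\Psi\mathcal B_\Psi^{-1}\Psi^T$. So $R=I-(1-m)\mathcal Q\mathcal B^{-1}$ has a limit $R_\infty$, and
$$
\Psi^TR_\infty=R_\Psi\Psi^T .
$$
Since $\Psi^T$ is surjective, $\sigma(R_\Psi)\subset\sigma(R_\infty)$. Continuity of eigenvalues and Theorem 4.3 give assertion 1.

Finally, $\Psi^T$ is a contraction from the $\bar M^{-1}$ norm to the $\bar M_\Psi^{-1}$ norm. The vector $r_0=\bar M\Psi\bar M_\Psi^{-1}s$ has the same norm as $s$, and $\Psi^TR^jr_0\to R_\Psi^js$ for $0\le j\le k$. These limits are linearly independent, so the corresponding least squares minima converge. Therefore
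$$
\liminf_{\Lambda\to\infty}\ \min_p\|p(R)r_0\|_0\ \ge\ \min_p\|p(R_\Psi)s\|_0,
$$
and Step 2 gives assertion 2. ∎

As $\kappa\to\infty$ we have $1-\theta_c\sim2\cdot4^{-\pi\kappa^{1/4}/8}$. The worst case over $\mathcal C_\kappa$ thus deteriorates exponentially in $\kappa^{1/4}$. The extremal coefficients are strongly anisotropic, and we do not claim sharpness within the class of scalar coefficients.

## 6 Conclusions

For comparable coefficients, lumping both mass matrices gives uniform GMRes convergence with no relation between the time step and the mesh. Lumping only one does so below an explicit contrast threshold. In two dimensions, with matrix-valued coefficients, the spectral region and factor for $\mathcal B$ and the threshold for $\tilde{\mathcal B}$ are exact. Under the conditions of Theorem 4.7, the convergence in the energy norm is also independent of the mobility. All results assume exact preconditioner solves. The single multigrid cycles used in the experiments of [14] are not analyzed here.
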